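# Full Bayes from local data: a screening theorem for log-linear density priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Locally parametric Bayesian methods estimate a density at a point from the nearby observations only. We show that a class of global priors does the same of its own accord. The log-density on the $d$-dimensional torus is given a fixed Gaussian prior whose roughness form is local and of integer order $m>d/2$.

1. Surround any closed set by a shell of thickness $D$, in which every cube of side $r$ holds at least a constant times $(n\log n)^{1/2}r^{d/2-m}$ of the $n$ observations. Changing or deleting the data beyond the shell then alters the posterior of the conditional density on the set by at most $n^Ce^{-\kappa D/r}$ in total variation. Nothing else is assumed about the data.
2. For the thin-plate prior, the posterior of the density at a point merges in total variation with Hjort's local likelihood Gamma posterior, for an explicit kernel and bandwidth. The true density must be positive and Hölder of order $m-d/2$ near the point. Elsewhere the distribution is arbitrary.
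3. Among stationary priors of Sobolev type, those with non-local forms fail to screen exponentially.

*Key words:* Bayesian density estimation; local likelihood; log-concavity; log-linear expansions; logistic Gaussian process; screening; tail-freeness

## 1. Introduction and summary

A Dirichlet process posterior is local: the conditional distribution on a set is updated by the observations in that set and by no others. The price is a discrete prior. Priors on smooth densities couple all parts of the sample space, and their posteriors are known only through intractable integrals.

Hjort (1996) explores both sides of this divide. His Section 5 places independent priors on the coefficients of an expansion of the log-density. This is fully Bayesian, but he finds the performance hard to analyse when the expansion is infinite. His Sections 6 and 7 use a separate prior and a local likelihood at each point. This gives explicit answers depending only on local data, but no single prior stands behind them. His Section 8.5 asks for a full stochastic process model for the local method.

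**1.1. The present article.** We show that the first approach contains a version of the second.

The main result is Theorem 1 in Section 2. For Gaussian log-linear priors with a local roughness form of integer order, a well-populated shell of data separates its inside from its outside, up to an exponentially small error. The result is deterministic and holds for finite samples. Atoms, gaps and contamination are allowed on both sides of the shell. Sections 3 and 4 contain the proof.

Section 5 identifies the local posterior for the thin-plate prior, under smoothness and positivity near one point. It is asymptotically the Gamma posterior of Hjort's Section 7.1. This answers his question, in the large-sample sense, for the local constant model. Section 6 shows that locality of the roughness form cannot be dropped, and Section 7 collects some remarks.

**1.2. Three ingredients.** First, the posterior mean of the log-density satisfies an exact elliptic equation. It forces the Bayes estimate to put mass wherever there are enough observations. Second, this mass gives the negative log-posterior curvature in the shell. Third, a recursion for conditional variances shows that each layer of the shell absorbs a fixed fraction of the outside influence.

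**1.3. Other work.** The priors go back to Leonard (1978) and Lenk (1991). Consistency and Hellinger rates are treated by Tokdar and Ghosh (2007) and van der Vaart and van Zanten (2008). Supremum norm rates for related wavelet priors are in Castillo (2014) and Naulet (2022). All of these impose conditions on the true density over the whole sample space. For partition-based priors see Ferguson (1974), and for their pointwise rates Giordano, Kirichenko and Rousseau (2023).

Screening is familiar in kriging, where the posterior is Gaussian; see Stein (2002) and, for exponential bounds, Schäfer, Sullivan and Owhadi (2021). Yang, Bhattacharya and Pati (2017) give pointwise theory for Gaussian regression. The kernel and bandwidth of Section 5 were anticipated by Silverman (1984), for spline smoothing and penalised likelihood, and by the saddle point analysis of Bialek, Callan and Strong (1996).

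Decay of correlations under convexity assumptions is studied by Helffer and Sjöstrand (1994) and Otto and Reznikoff (2007). In our problem the curvature from the likelihood has no uniform lower bound, and must be extracted from the data. Our recursion is a probabilistic version of the hole-filling device of Widman (1971).

## 2. Log-linear priors and the screening theorem

**2.1. Basic framework.** The sample space is $\mathbb T=\mathbb R^d/\mathbb Z^d$, with distance given by the maximum norm. Cubes are closed and parallel to the axes. For $s>d/2$, a *roughness form of order $s$* is a symmetric bilinear form $\mathcal E$ on the Sobolev space $H^s(\mathbb T)$ such that, writing $\mathcal E(g)=\mathcal E(g,g)$,
$$a^{-1}\int|(-\Delta)^{s/2}g|^2\le \mathcal E(g)\le a\int|(-\Delta)^{s/2}g|^2$$
for some constant $a$. It is *local* if $\mathcal E(g,q)=0$ whenever $g$ and $q$ have disjoint supports.

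Let $\psi_1,\psi_2,\ldots$ be an $\mathcal E$-orthonormal basis for the functions in $H^s$ that vanish at a point $x_0$. The prior is
$$f=e^W\Big/\int e^W,\qquad W=\sum_jc_j\psi_j, \tag{2.1}$$
with independent standard normal $c_j$. The series converges uniformly with probability one. Let $\gamma$ be its law. The law of $f$ depends neither on the basis nor on $x_0$.

The main local example is
$$\mathcal E(g)=\int\tau^{-2}|\nabla^mg|^2, \tag{2.2}$$
with $m>d/2$ an integer and $\tau$ a function bounded between positive constants. For constant $\tau$ this is the thin-plate prior. If also $d=m=1$, it is the periodic version of the construction in Hjort's Section 5.4, with coefficient variances proportional to $j^{-2}$.

Represent the data by $N=\sum_i\delta_{x_i}$, and write $N(g)=\int g\,dN$. For any finite signed measure $N$ of total mass $\nu>0$, let $\Pi_N$ be the law of $w=\theta+W$ under the probability measure proportional to
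$$\exp\Big\{N(w)-\int e^w\Big\}\,d\theta\,\gamma(dW). \tag{2.3}$$
Changing variables from $\theta$ to $G=\int e^w$ shows that $G$ is Gamma$(\nu,1)$ and independent of $W$. The $\gamma$-density of $W$ is proportional to $e^{N(W)}/(\int e^W)^\nu$, which for a sample is the likelihood.

Thus $\lambda=e^w=Gf$ is the posterior random density times an independent Gamma variable. Its mean is $\bar\lambda_N=\nu\hat f$, where $\hat f$ is the Bayes estimate. The conditional density on any set of positive measure is a function of $\lambda$ on that set.

**2.2. The screening theorem.** For a nonempty closed set $B$, put $\varrho(y)=\mathrm{dist}(y,B)$ and $B^D=\{\varrho\le D\}$. The *shell* is $S=B^D\setminus B$.

**Theorem 1.** *Let $\mathcal E$ be local and of integer order $m>d/2$. There are positive constants $C_0,C,\kappa$, depending only on $d,m,a$, for which the following holds.*

*Let $0<2r\le D$, $B^D\ne\mathbb T$ and $n\ge3$. Let $N$ and $N'$ be positive measures of mass at most $n$ that agree on $B^D$. Assume that*
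$$N(Q)\ge C_0(n\log n)^{1/2}r^{d/2-m} \tag{2.4}$$
*for every cube $Q\subset S$ of side $r$. Put $\delta=n^Ce^{-\kappa D/r}$. Then:*

*(a) the laws of $\lambda|_B$ under $\Pi_N$ and $\Pi_{N'}$ differ by at most $\delta$ in total variation;*

*(b) $\sup_B|\log(\bar\lambda_N/\bar\lambda_{N'})|\le\delta$;*

*(c) $|\Pi_N(F_1\cap F_2)-\Pi_N(F_1)\Pi_N(F_2)|\le\delta$ for every event $F_1$ determined by $\lambda$ on $B$ and every event $F_2$ determined by $\lambda$ outside $B^D$.*

The two data sets may differ in size. In particular, $N'$ may be what remains after discarding everything outside $B^D$. Parts (a) and (c) are approximate forms of tail-freeness, valid for all sets with a populated shell at once.

**2.3. Sampled data.** Let $N$ now be a sample of size $n$ from a distribution $P$.

**Corollary 2.** *Let the prior be as in Theorem 1.*

*(a) Fix $B$ and $D$ with $B^D\ne\mathbb T$, and suppose $P$ dominates a positive multiple of Lebesgue measure on $S$. Almost surely, for large $n$, the conclusions of Theorem 1 hold with*
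$$\delta=\exp\{-\kappa(n/\log n)^{1/(2m+d)}\},$$
*for a constant $\kappa>0$. This is uniform over positive $N'$ that agree with $N$ on $B^D$ and have mass at most a fixed multiple of $n$.*

*(b) Suppose $P$ has a density bounded between positive constants near $x$. For every $b>0$ there is a $C$ with the following property. Let $N'$ retain only the observations within distance*
$$R=Cn^{-1/(2m)}(\log n)^{1+(d+1)/(2m)}$$
*of $x$. Almost surely, for large $n$, conclusions (a) and (b) of Theorem 1 hold with $\delta=n^{-b}$ on the cube of radius $R/2$ about $x$.*

*Proof.* Apply Chernoff's bound to grid cubes of side comparable to $n^{-1/(2m)}$. Their expected counts are at least a positive power of $n$. So, eventually, every cube of side $r\ge n^{-1/(2m)}$ in the region concerned has count at least $c_1nr^d$. In case (b) the count is also at most $C_1nr^d$.

For (a), take $r$ to be a large multiple of $(\log n/n)^{1/(2m+d)}$. Then (2.4) holds.

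For (b) we delete data in stages. With large constants $T$ and $C_2$, put
$$R_*^{2m}=C_2(T\log n)^{2m+d}\,\frac{\log n}{n},\qquad R_0=1,\qquad R_{j+1}=\max\{2R_*,\,R_*(R_j/R_*)^{d/(2m+d)}\}.$$
This sequence decreases and reaches $2R_*$ in $O(\log\log n)$ steps. Let $N_j$ be the data within distance $R_j$ of $x$. Its mass is at most $n_j=\min(n,C_3nR_j^d)$.

Apply Theorem 1 to $N_j$ and $N_{j+1}$, with $n_j$ in place of $n$. Take $B$ to be the cube of radius $D=R_{j+1}/2$ about $x$, and $r=R_{j+1}/(T\log n)$. Then $r^{2m+d}\ge C_2R_j^d\log n/n$, which gives (2.4) if $C_2$ is large. Each step costs at most $n^{C-\kappa T/2}$. Sum over the steps and choose $T$ large. ∎

## 3. Facts valid for all data sets

In Sections 3 and 4, $C$ and $\kappa$ denote positive constants depending only on $d$, the order and $a$. They may change from line to line. Expectations refer to $\Pi_N$, and $\|\cdot\|$ is the supremum norm.

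Let $[g]$ be the Hölder seminorm of exponent $\eta=\frac12\min(1,s-d/2)$. Sobolev embedding gives $[g]^2\le C\mathcal E(g)$, and the same for a slightly larger exponent. The standard bounds for Gaussian processes then give $\int e^{\kappa[W]^2}d\gamma\le C$.

**3.1. Log-concavity.** We use three published results.

* Marginals of log-concave measures are log-concave (Prékopa, 1973; Borell, 1974). A centred real log-concave variable satisfies $EZ^4\le C(EZ^2)^2$.
* If $X\in\mathbb R^k$ has a log-concave density with respect to the law of a centred Gaussian vector $X_0$, then $E\phi(X-EX)\le E\phi(X_0)$ for convex $\phi$ (Hargé, 2004).
* Under a density $e^{-U}$ on $\mathbb R^k$ with positive definite Hessian, $\mathrm{Var}\,\phi\le E\{\nabla\phi^{\mathsf T}(\nabla^2U)^{-1}\nabla\phi\}$ for square integrable $C^1$ functions $\phi$ (Brascamp and Lieb, 1976).

The measure (2.3) is log-concave, with Hessian
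$$H_w(g,q)=\mathcal E(g,q)+\int e^wgq.$$
Write $H_w(q)=H_w(q,q)$. If $\phi$ is square integrable and $C^1$ in any finitely many of $\theta,c_1,c_2,\ldots$, then
$$\mathrm{Var}\,\phi\le E\sup_q\frac{(\partial_q\phi)^2}{H_w(q)}, \tag{3.1}$$
where $\partial_q$ is the derivative in the direction $q$.

To see this, apply the Brascamp–Lieb inequality conditionally on $(c_j)_{j>k}$ and let $k\to\infty$. The tail $\sigma$-field is trivial under $\gamma$, hence under $\Pi_N$, so the expected conditional variance tends to the variance. The same proof gives (3.1) conditionally on $\theta$ and any subset of the $c_j$, with $q$ restricted to the span of the remaining $\psi_j$.

**3.2. Fluctuations and the mean equation.** Put $\bar w=Ew$, $Z=w-\bar w$, $\bar\lambda=Ee^w$ and $v=\log\bar\lambda-\bar w$.

**Lemma 3.** *Let $\mathcal E$ be any roughness form and $n\ge3$. Let $N=N_++N_1$ have total mass $\nu\ge5$, where $N_+$ is positive with mass at most $n$, and $N_1$ has total variation at most $\sqrt n$. Then*
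$$Ee^{\kappa[Z]^2}\le C,\qquad Ee^{4\|Z\|}\le C,\qquad 0\le v\le C, \tag{3.2}$$
$$v(y)\le C\,\mathrm{Var}\,w(y)\le C'\sup_q\frac{q(y)^2}{\mathcal E(q)+\int\bar\lambda q^2}, \tag{3.3}$$
$$\mathcal E(\bar w,g)+\int\bar\lambda g=N(g)\quad(g\in H^s),\qquad \mathcal E(\bar w)\le Cn\log n. \tag{3.4}$$
*If moreover $n\to\infty$ and $N/n$ converges weakly to a positive measure with full support, then $\|v\|\to0$.*

*Proof.* The $\gamma$-density of $W$ is log-concave, and so is the relative density of $(c_1,\ldots,c_k)$. Apply Hargé's inequality to the partial sums of (2.1), with $\phi=e^{\kappa[\cdot]^2}$. Jensen's inequality under $\gamma$ and Fatou's lemma give the first bound in (3.2).

Next, $\|W-EW\|\le[Z]$ and $\theta=\log G-\log\int e^W$. Hence
$$\|Z\|\le2[Z]+E[Z]+|\log G-E\log G|.$$
Since $G$ is an independent Gamma variable with $\nu\ge5$, the second bound follows. The third follows from $v=\log Ee^Z$.

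For (3.3), note that $v\le E(Z^2e^{|Z|})\le C(EZ^4)^{1/2}\le C\,\mathrm{Var}\,w$ at each point. Then apply (3.1) to $w(y)$, using $e^w\ge\kappa e^{-\|Z\|}\bar\lambda$.

Integration by parts gives $Ec_j=N(\psi_j)-\int\bar\lambda\psi_j$, and we have $\int\bar\lambda=\nu$. The functional $N-\bar\lambda$ is bounded on $H^s$, so $\sum_j(Ec_j)^2<\infty$. Thus $\bar w\in H^s$ and the equation in (3.4) holds.

Put $u=\bar w-\log\nu$ and $J=\mathcal E(u)$. We have $\kappa\le\int e^u\le1$ and $[u]\le C\sqrt J$. Integrating $e^u$ over a cube of side $(1+C\sqrt J)^{-1/\eta}$ about a maximum gives
$$-C\le\max u\le C+C\log(1+J).$$
Also $-\int\bar\lambda u\le C\nu\int e^uu_-\le Cn$. Taking $g=u$ in the equation yields
$$J\le Cn\{1+\log(1+J)\}+C\sqrt{nJ},$$
so $J\le Cn\log n$.

For the last statement, (3.4) shows that $\bar\lambda/n$ has the same weak limit $\mu$ as $N/n$. Functions $q_n$ with $\mathcal E(q_n)+\int\bar\lambda q_n^2\le1$ are bounded and equicontinuous. Any uniform limit $q$ has $\int q^2d\mu=0$, and so vanishes. Now use (3.3). ∎

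**3.3. From counts to curvature.** Let the order be an integer $m$. The first part of the next lemma is a sampling inequality of the kind in Madych and Potter (1985).

**Lemma 4.** *In the setting of Lemma 3 there are constants $M$ and $C_0$ with the following property. Let $Q^*$ be a cube of side $2Mr\le1$, divided into $M^d$ subcubes of side $2r$. If each subcube has $\bar\lambda$-mass at least $r^{d-2m}$, then*
$$r^{d-2m}\sup_{Q^*}q^2+\sum_{l=0}^mr^{2l-2m}\int_{Q^*}|\nabla^lq|^2\le C\int_{Q^*}\big(|\nabla^mq|^2+\bar\lambda q^2\big), \tag{3.5}$$
*and $\mathrm{Var}\,w(y)\le Cr^{2m-d}$ on $Q^*$. The mass condition holds if $N_+$ satisfies (2.4) for all cubes of side $r$ in $Q^*$.*

*Proof.* Rescale to $r=1$. In each subcube choose a point $y_i$ minimising $q^2$, so that $\sum_iq(y_i)^2\le\int_{Q^*}\bar\lambda q^2$.

A polynomial $\pi$ of degree below $m$ satisfies $\sup_{Q^*}|\nabla\pi|\le C_{d,m}M^{-1}\sup_{Q^*}|\pi|$. So for a large fixed $M$ we have $\sup_{Q^*}|\pi|\le2\max_i|\pi(y_i)|$. By the Poincaré and Sobolev inequalities, $q$ is within $C\|\nabla^mq\|_{L^2(Q^*)}$ of such a polynomial, both in $H^m(Q^*)$ and uniformly. This proves (3.5). The variance bound follows from (3.3).

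Finally, let $Q$ have side $r$ and let $2Q$ be the concentric cube of side $2r$. Choose a smooth $g$ with $1_Q\le g\le1_{2Q}$ and $\mathcal E(g)\le Cr^{d-2m}$. Put $\Theta=(n\log n)^{1/2}r^{d/2-m}$. By (3.4),
$$\int_{2Q}\bar\lambda\ge N_+(Q)-\sqrt n-C\Theta\ge\Theta$$
if $C_0$ is large. Since $\Theta\le n$, we have $r^{d/2-m}\le\sqrt n$, and hence $\Theta\ge r^{d-2m}$. ∎

## 4. Proof of the screening theorem

Choose $x_0\in B$. Put $\ell=2Mr$ and $S_j=\{j\ell\le\varrho\le D-j\ell\}$. The function $\varrho$ is 1-Lipschitz and takes all values in $[0,D]$, and $D<\frac12$.

The shell contains a cube of side $r$, so (2.4) gives $n\ge N(S)\ge C_0\sqrt n$. It also contains at least $D/(2r)-1$ disjoint such cubes. For large $C_0$ it follows that $D/r\le\sqrt n$. In Sections 4.1 and 4.2 we assume $D\ge10\ell$.

**4.1. Large fluctuations in the shell.** Put $Y=\sup_{S_1}|Z|$. We claim that
$$\Pi_N(Y>1)\le n^Ce^{-\kappa D/r}. \tag{4.1}$$

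Fix $y\in S_1$. The second derivative of $t\mapsto\log Ee^{tZ(y)}$ is the variance of $w(y)$ under $\Pi_{N+t\delta_y}$. For $|t|\le\sqrt n$, Lemma 4 applies to this measure, with $Q^*$ centred at $y$. The variance is therefore at most $Cr^{2m-d}\le Cr$.

Hence $\log Ee^{tZ(y)}\le Ct^2r$ in this range. Take $t=\pm\kappa D/r$ with $\kappa$ small. Markov's inequality gives
$$\Pi_N\{|Z(y)|>\tfrac12\}\le2e^{-\kappa D/(4r)}.$$
By (3.2), $[Z]\le\sqrt n$ except on an event of probability $Ce^{-\kappa n}$. A union bound over a net of $S_1$ with mesh $(2\sqrt n)^{-1/\eta}$ proves (4.1).

**4.2. The effect of one layer.** Put $\Omega_k=\{\varrho\le k\ell\}$, and let $\mathcal H_k$ be the functions in $H^m$ that vanish on $\Omega_k$. For a given $k$, choose the basis so that each $\psi_j$ either lies in $\mathcal H_k$ or is orthogonal to it. Write $w=z+W'$, where $W'$ collects the terms in $\mathcal H_k$, and let $\mathcal F_k=\sigma(z)$. These $\sigma$-fields increase with $k$, and $w|_{\Omega_k}$ is $\mathcal F_k$-measurable.

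For $g\in H^m$, define
$$T_g=\mathcal E(w,g)+\int e^wg,\qquad\text{where }\ \mathcal E(w,g)=\sum_jc_j\mathcal E(\psi_j,g).$$
If $g$ is supported in the interior of $\Omega_k$, locality makes it orthogonal to $\mathcal H_k$. Therefore
$$\mathrm{supp}\,g\subset\mathrm{int}\,\Omega_k\quad\Longrightarrow\quad T_g\text{ is }\mathcal F_k\text{-measurable}. \tag{4.2}$$
This is the only use of locality.

**Proposition 5.** *Let $A(w)$ be a $C^1$ function on $C(\mathbb T)$ with bounded derivative, depending only on $w$ outside $B^D$. Suppose that $\mathrm{Var}\,A\le b^2$ and $\mathrm{Var}(A\mid\mathcal F_k)\le b^2$ for all $k\ge1$. Then*
$$\mathrm{Var}\,E(A\mid w|_B)\le b^2n^Ce^{-\kappa D/r}.$$

*Proof.* Put $A_k=E(A\mid\mathcal F_k)$ and $V_k=\mathrm{Var}\,A_k$. Fix $k$ with $3\le k\le D/\ell-3$.

*Differentiating $A_k$.* Given $z$, the density of $W'$ with respect to its Gaussian prior is proportional to $\exp\{N(W')-\int e^{z+W'}\}$. By dominated convergence, $A_k$ is a $C^1$ function of $z$.

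Write $g=g_1+g'$, where $g'$ is the $\mathcal E$-orthogonal projection of $g$ on $\mathcal H_k$. Shifting $w$ by $g$ shifts $z$ by $g_1$, so
$$\partial_gA_k=E(\partial_{g_1}A\mid z)-\mathrm{Cov}\Big(A,\int e^wg_1\,\Big|\,z\Big).$$
Gaussian integration by parts in the direction $g'$ gives
$$0=E(\partial_{g'}A\mid z)-\mathrm{Cov}(A,T_{g'}\mid z).$$
Add the two equations, noting that $\mathcal E(w,g_1)$ is a function of $z$. For $g$ supported in $B^D$ we have $\partial_gA=0$, and so
$$\partial_gA_k=-\mathrm{Cov}(A,T_g\mid\mathcal F_k). \tag{4.3}$$

*Only one layer matters.* By mollifying an indicator, choose $0\le\chi\le1$ with $|\nabla^l\chi|\le Cr^{-l}$ for $l\le m$, such that
$$\chi=1\text{ where }|\varrho-k\ell|\le\ell/4,\qquad \chi=0\text{ where }|\varrho-k\ell|\ge3\ell/4.$$
For $q\in H^m$, the function $(1-\chi)q$ is the sum of two parts. One belongs to $\mathcal H_k$ and does not move $z$. The other is supported in the interior of $\Omega_k$, and contributes nothing by (4.2) and (4.3). Hence $\partial_qA_k=\partial_gA_k$ with $g=\chi q$.

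By (4.2), $T_g$ is $\mathcal F_{k+1}$-measurable. We may therefore replace $A$ by $A_{k+1}$ in (4.3), and obtain
$$(\partial_qA_k)^2\le\mathrm{Var}(A_{k+1}\mid\mathcal F_k)\,\mathrm{Var}(T_g\mid\mathcal F_k). \tag{4.4}$$

*Comparing curvatures.* Put $|q|_*^2=\mathcal E(q)+\int_{S_1}\bar\lambda q^2$. Cover $S_2$ by cubes of side $\ell$ that lie in $S_1$ and have bounded overlap, and sum (3.5) over them. As $\chi$ is supported in $S_2$, Leibniz's rule gives $|\chi q|_*\le C|q|_*$.

For $q'\in\mathcal H_k$ we have $\partial_{q'}T_g=H_w(g,q')$. The conditional form of (3.1) and the Cauchy–Schwarz inequality give
$$\mathrm{Var}(T_g\mid\mathcal F_k)\le E\{H_w(g)\mid\mathcal F_k\}\le C\,\Gamma\,|q|_*^2,\qquad \Gamma=E(e^Y\mid\mathcal F_k).$$
In the other direction, $H_w(q)\ge\kappa e^{-Y}|q|_*^2$.

*The recursion.* Use these bounds and (4.4), for a countable dense set of $q$, in (3.1) with $\phi=A_k$. This gives
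$$V_k\le CE\{e^Y\Gamma\,\mathrm{Var}(A_{k+1}\mid\mathcal F_k)\}=CE\{\Gamma^2\,\mathrm{Var}(A_{k+1}\mid\mathcal F_k)\}.$$
The conditional variance is at most $b^2$ and has mean $V_{k+1}-V_k$. Also
$$\Gamma^2\le e^2+E(e^{2Y}1_{\{Y>1\}}\mid\mathcal F_k).$$
By (3.2) and the Cauchy–Schwarz inequality,
$$V_k\le C(V_{k+1}-V_k)+Cb^2\,\Pi_N(Y>1)^{1/2}.$$
Thus $V_k\le\vartheta V_{k+1}+b^2\Pi_N(Y>1)^{1/2}$, with $\vartheta=C/(1+C)<1$. Iterate over all admissible $k$, and use $V_k\le b^2$ and (4.1). The result is $V_3\le b^2n^Ce^{-\kappa D/r}$. Since $w|_B$ is $\mathcal F_3$-measurable, the claim follows. ∎

When $D<10\ell$, the conclusion of Proposition 5 is immediate from $\mathrm{Var}\,A\le b^2$, after enlarging $C$.

**4.3. Completion of the proof.** For (c), apply Proposition 5 to smooth $[0,1]$-valued functions of finitely many values $w(y)$ with $y\notin B^D$. These approximate $1_{F_2}$ in $L^2$.

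For (a) and (b), put $N_t=(1-t)N+tN'$ and $A(w)=(N'-N)(w)$. Every $N_t$ with $0\le t\le1$ satisfies (2.4), and $\Pi_{N_t}$ is proportional to $e^{tA}\Pi_N$.

Under $\Pi_{N_t}$, (3.2) gives $\mathrm{Var}\,A\le Cn^2$. The conditional form of (3.1) gives $\mathrm{Var}(A\mid\mathcal F_k)\le Cn^2$, because $\|q\|^2\le C\mathcal E(q)$ on $\mathcal H_k$. So Proposition 5 applies. If $\phi$ depends only on $w|_B$, then
$$\Big|\frac d{dt}E_t\phi\Big|=|\mathrm{Cov}_t(\phi,A)|\le(\mathrm{Var}_t\,\phi)^{1/2}\,n^Ce^{-\kappa D/r}.$$
Taking indicators and integrating over $t$ proves (a). For $\phi=e^{w(y)}$ with $y\in B$, (3.2) gives $(\mathrm{Var}_t\,\phi)^{1/2}\le CE_t\phi$. Dividing by $E_t\phi$ and integrating proves (b). ∎

## 5. The local likelihood posterior as a full posterior

**5.1. The result.** Take (2.2) with constant $\tau$, and put $\alpha=m-d/2$. Let $K$ be the kernel on $\mathbb R^d$ with Fourier transform $1/(1+|\omega|^{2m})$. This transform is analytic and integrable in a tube, so $K$ is bounded and decays exponentially. The kernel is Hölder continuous, has integral one, and has vanishing moments of orders $1,\ldots,2m-1$. Write $K_h$ for the periodisation of $h^{-d}K(\cdot/h)$.

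For integer $\alpha$, "Hölder of order $\alpha$" means that the derivatives of order $\alpha-1$ are Lipschitz.

**Theorem 6.** *Let the data be a sample from $P$. Suppose that near $x$, $P$ has a density $p$ that is Hölder of order $\alpha$, with $p(x)>0$. Put*
$$h=\{\tau^2np(x)\}^{-1/(2m)},\qquad f_n(x)=n^{-1}\sum_iK_h(x_i-x).$$
*Almost surely,*
$$\hat f(x)=f_n(x)+o\{(nh^d)^{-1/2}\},$$
*and the total variation distance between the posterior of $f(x)$ and*
$$\mathrm{Gamma}\{nh^df_n(x)/K(0),\ nh^d/K(0)\} \tag{5.1}$$
*tends to zero.*

For $d=1$, (5.1) is the posterior in Hjort's Section 7.1, with the strength of the local prior sent to zero. It arises from the local likelihood of Hjort and Jones (1996) with weights $K/K(0)$. The theorem thus confirms his requirement that the weight function equal one at the origin, since any other scaling gives the wrong posterior variance.

For $d=m=1$, the kernel is $\frac12e^{-|y|}$ and $h$ is of order $n^{-1/2}$. West (1991) reached the same kernel and order from a marginalisation criterion.

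**5.2. Proof.** Constants may now depend on $P$, $x$ and $\tau$. Put $p_0=p(x)$ and $\varepsilon=(np_0h^d)^{-1/2}=\tau h^\alpha$.

*Step 1: replacing the distant data.* Choose $\delta_0>0$ with $\{(1+\delta_0)e^{2\delta_0}-1\}\int|K|\le\frac12$. Let $\tilde p$ be Hölder of order $\alpha$ on $\mathbb T$, equal to $p$ on a small cube $U$ centred at $x$, and such that $\|\tilde p/p_0-1\|\le\delta_0$. Define
$$N^t=N|_U+n\tilde p\,1_{U^c}\,dy+(t/\varepsilon)\delta_x,\qquad 0\le t\le1.$$
By Corollary 2(a), the laws of $w(x)$ under $\Pi_N$ and $\Pi_{N^0}$ merge in total variation. Also $n\hat f(x)/\bar\lambda_{N^0}(x)=1+o(n^{-1})$.

Put $\xi=K_h*(N^0-n\tilde p)/(np_0)$. At each point, $\xi$ is a sum of independent centred terms of size $O(\varepsilon^2)$, with total variance $O(\varepsilon^2)$. Bernstein's inequality on a polynomially fine grid gives, almost surely,
$$\|\xi\|=O(\varepsilon\sqrt{\log n}).$$

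*Step 2: solving the mean equation.* Under $\Pi_{N^t}$, write $\bar w=\log(n\tilde p)+u$. Convolution with $K_h$ inverts $1+h^{2m}(-\Delta)^m$. So (3.4) becomes
$$u=\xi+t\varepsilon h^dK_h(\cdot-x)-\beta-K_h*\{(\tilde p/p_0)(e^{u+v}-1)-u\}, \tag{5.2}$$
where $\beta=\log\tilde p-K_h*\log\tilde p$. Taylor expansion gives $\|\beta\|=O(\varepsilon)$. Lemma 3 gives $\|v\|\to0$. This and the following estimates are uniform in $t$.

Regard $v$ as fixed. For large $n$, the right side of (5.2) is a contraction with constant $\frac12$ on $\{\|u\|\le\delta_0\}$, and maps that ball into itself. Its fixed point $u^*$ satisfies
$$\|u^*\|\le C(\|\xi\|+\varepsilon+\|v\|).$$
The difference $u-u^*$ solves
$$h^{2m}(-\Delta)^m(u-u^*)+(\tilde p/p_0)e^v(e^u-e^{u^*})=0.$$
Multiplying by $u-u^*$ and integrating shows that $u=u^*$.

In particular $\bar\lambda\ge\kappa n$ everywhere. Apply Lemma 4 with $r$ a large multiple of $h$. With (3.3), this gives $\mathrm{Var}\,w(y)=O(\varepsilon^2)$ uniformly in $y$, and $\|v\|=O(\varepsilon^2)$. Hence $\|u\|=O(\varepsilon\sqrt{\log n})$.

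Since $|\tilde p(y)-p_0|\le C|y-x|^{1/2}$, the last term of (5.2) at $x$ is $O(h^{1/2}\|u\|+\|u\|^2+\varepsilon^2)=o(\varepsilon)$. Therefore
$$u(x)=\xi(x)-\beta(x)+t\varepsilon K(0)+o(\varepsilon). \tag{5.3}$$

*Step 3: the Bayes estimate.* With $t=0$, (5.3) gives
$$\hat f(x)=p_0\{1+\xi(x)-\beta(x)\}+o(\varepsilon).$$
By the exponential decay of $K$, we also have $f_n(x)=K_h*\tilde p(x)+p_0\xi(x)+o(\varepsilon)$. Up to $o(\varepsilon)$, the difference is the value at $x$ of $\varphi(\tilde p)-K_h*\varphi(\tilde p)$, where $\varphi(y)=y-p_0\log y$.

Let $\pi$ be the Taylor polynomial of $\tilde p$ at $x$, of degree below $\alpha$. Since $\varphi'(p_0)=0$,
$$\varphi(\tilde p(y))=\varphi(\pi(y))+o(|y-x|^\alpha).$$
The function $\varphi(\pi)$ is smooth near $x$. The vanishing moments of $K$ now show that the difference is $O(h^{2m})+o(h^\alpha)=o(\varepsilon)$. This proves the first assertion. It also shows that $\bar w(x)=\log\{nf_n(x)\}+o(\varepsilon)$ under $\Pi_{N^0}$.

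*Step 4: the posterior.* Tilting $\Pi_{N^0}$ by $e^{tw(x)/\varepsilon}$ gives $\Pi_{N^t}$. Integrating (5.3) over $t$ therefore yields, under $\Pi_{N^0}$,
$$\log Ee^{tZ(x)/\varepsilon}\to t^2K(0)/2,\qquad 0\le t\le1.$$
The variables $Z(x)/\varepsilon$ have bounded variance, so they converge in law to $\mathcal N\{0,K(0)\}$.

Return to $\Pi_N$ by Step 1. There $\log f(x)=w(x)-\log G$, and $\log(G/n)$ is of order $n^{-1/2}=o(\varepsilon)$ in probability. Hence $\{\log f(x)-\log f_n(x)\}/\varepsilon$ has the same normal limit.

The map $w\mapsto w(x)-\log\int e^w$ is concave, so this variable has a log-concave survival function. When concave functions converge to a differentiable limit, their derivatives converge almost everywhere. Thus the densities converge, and Scheffé's lemma gives convergence in total variation. The same argument applies to the logarithm of a variable with law (5.1), which has the same normal limit after the same centring and scaling. ∎

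## 6. Non-local priors do not screen

**6.1. A converse.** Now allow any real order $s>d/2$. Assume that for each smooth $g$ there is a bounded function $Lg$ with $\mathcal E(g,q)=\int q\,Lg$ for all $q\in H^s$. This holds for every translation-invariant roughness form.

**Theorem 7.** *Suppose such a form is not local. Then there are a closed set $B$, constants $D,\kappa>0$, and a random rule for deleting observations outside $B^D$, with the following property. If $N$ is a uniform sample of size $n$ and $N'$ is the thinned sample, then with probability tending to one*
$$\sup_B|\log(\bar\lambda_N/\bar\lambda_{N'})|\ge\kappa/n.$$

*Proof.* By mollification there are smooth $g$ and $\phi$ with disjoint supports and $\mathcal E(g,\phi)\ne0$. Writing $\phi$ as a difference of two nonpositive functions supported away from $g$, we may assume $\phi\le0$. Let $B=\mathrm{supp}\,g$, let $D$ be less than the distance between the supports, and retain $x_i$ with probability $e^{\phi(x_i)}$.

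Put $u=\bar w_{N'}-\log n-\phi$. We show that $\int|u|\to0$ in probability. Testing (3.4) with $u$ gives
$$\mathcal E(u)+n\int e^\phi(e^{u+v}-1)u=(N'-ne^\phi)(u)-\int uL\phi. \tag{6.1}$$

Fix $s'\in(d/2,s)$. Summing the variances of the Fourier coefficients shows that $\|N'-ne^\phi\|_{H^{-s'}}\le b\sqrt n$ with probability at least $1-C/b^2$. By compact embedding, for each $\vartheta>0$,
$$\|u\|_{H^{s'}}\le\vartheta\,\mathcal E(u)^{1/2}+C_\vartheta\int|u|.$$
On that event the right side of (6.1) is at most
$$\mathcal E(u)+\tfrac14b^2\vartheta^2n+(C_\vartheta b\sqrt n+C)\int|u|.$$

Lemma 3 gives $\|v\|\to0$. For each $\zeta>0$ there is therefore a $\kappa_\zeta>0$ with
$$\int e^\phi(e^{u+v}-1)u\ge\kappa_\zeta\Big(\int|u|-\zeta\Big)-o(1).$$
Hence $\int|u|\le\zeta+b^2\vartheta^2/(4\kappa_\zeta)+o(1)$. Choosing $b$ large, then $\zeta$ small, then $\vartheta$ small proves the claim. The case $\phi=0$ gives $\bar w_N-\log n\to0$ in $L^1$.

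Since $N(g)=N'(g)$, (3.4) now gives
$$\int g(\bar\lambda_N-\bar\lambda_{N'})=\int(\bar w_{N'}-\bar w_N)Lg\to\mathcal E(g,\phi)\ne0.$$
If the supremum in the theorem is below $\kappa/n$, the left side has absolute value at most $2\kappa\|g\|$. This is impossible for small $\kappa$. ∎

**6.2. Stationary priors.** Let $\mathcal E(g)=\sum_{j\in\mathbb Z^d}\sigma(j)|\hat g(j)|^2$, with $\sigma$ even and $\sigma(j)\asymp|j|^{2s}$, so that $\sigma(0)=0$. The form is local exactly when the distribution with Fourier coefficients $\sigma(j)$ is supported at the origin. That happens exactly when $\sigma$ is a polynomial, and then $s$ is an integer.

Theorems 1 and 7 therefore give a dichotomy for these priors: *exponential screening holds if and only if $\sigma$ is a polynomial.* For coefficient variances $|j|^{-2s}$, it holds precisely for integer $s$. The periodic Matérn prior with $\sigma(j)=(1+|j|^2)^m$ for $j\ne0$ falls under Theorem 7, because normalising the density forces $\sigma(0)=0$.

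## 7. Supplementary remarks

**7.1. Local performance.** Under the assumptions of Theorem 6, $f_n(x)$ has bias and standard deviation $O(h^\alpha)$. So the posterior for $f(x)$ contracts at the minimax rate $n^{-\alpha/(2\alpha+d)}$, whatever $P$ does away from $x$.

If $p$ is Hölder of order greater than $\alpha$ near $x$, the bias is negligible and $f_n(x)$ is asymptotically normal. Parseval's identity gives $\int K^2=\{1-d/(2m)\}K(0)$. A central credible interval of level $2\Phi(z)-1$ then has limiting coverage
$$2\Phi\big(z\{1-d/(2m)\}^{-1/2}\big)-1,$$
which exceeds its nominal level.

**7.2. A prior guess on the line.** Let $f_0$ be a positive prior guess with distribution function $F_0$. Write the unknown density as $f_0(x)f(F_0(x))$, with $f$ from (2.1). The results apply to the transformed data $F_0(x_i)$. No tail or periodicity condition is needed for inference at a finite point, since the glued endpoint lies outside a small window.

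**7.3. Limitations.** The prior is fixed throughout, and hyperpriors on $\tau$ are not covered. We do not know whether the count condition (2.4) is sharp, and the constants have not been evaluated. Theorem 6 recovers the local constant model only asymptotically, and only for the kernel and bandwidth that the prior dictates. Hjort's models with local slope and curvature are not treated.

## References

Bialek, W., Callan, C.G. and Strong, S.P. (1996). Field theories for learning probability distributions. *Physical Review Letters* **77**, 4693–4697.

Borell, C. (1974). Convex measures on locally convex spaces. *Arkiv för Matematik* **12**, 239–252.

Brascamp, H.J. and Lieb, E.H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis* **22**, 366–389.

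Castillo, I. (2014). On Bayesian supremum norm contraction rates. *Annals of Statistics* **42**, 2058–2091.

Ferguson, T.S. (1974). Prior distributions on spaces of probability measures. *Annals of Statistics* **2**, 615–629.

Giordano, M., Kirichenko, A. and Rousseau, J. (2023). Nonparametric Bayesian intensity estimation for covariate-driven inhomogeneous point processes. arXiv:2312.14073.

Hargé, G. (2004). A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces. *Probability Theory and Related Fields* **130**, 415–440.

Helffer, B. and Sjöstrand, J. (1994). On the correlation for Kac-like models in the convex case. *Journal of Statistical Physics* **74**, 349–409.

Hjort, N.L. (1996). Bayesian approaches to non- and semiparametric density estimation. In *Bayesian Statistics 5*. Oxford University Press. Also arXiv:2604.20238.

Hjort, N.L. and Jones, M.C. (1996). Locally parametric nonparametric density estimation. *Annals of Statistics* **24**, 1619–1647.

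Lenk, P.J. (1991). Towards a practicable Bayesian nonparametric density estimator. *Biometrika* **78**, 531–543.

Leonard, T. (1978). Density estimation, stochastic processes, and prior information. *Journal of the Royal Statistical Society B* **40**, 113–146.

Madych, W.R. and Potter, E.H. (1985). An estimate for multivariate interpolation. *Journal of Approximation Theory* **43**, 132–139.

Naulet, Z. (2022). Adaptive Bayesian density estimation in sup-norm. *Bernoulli* **28**, 1284–1308.

Otto, F. and Reznikoff, M.G. (2007). A new criterion for the logarithmic Sobolev inequality and two applications. *Journal of Functional Analysis* **243**, 121–157.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum (Szeged)* **34**, 335–343.

Schäfer, F., Sullivan, T.J. and Owhadi, H. (2021). Compression, inversion, and approximate PCA of dense kernel matrices at near-linear computational complexity. *Multiscale Modeling and Simulation* **19**, 688–730.

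Silverman, B.W. (1984). Spline smoothing: the equivalent variable kernel method. *Annals of Statistics* **12**, 898–916.

Stein, M.L. (2002). The screening effect in kriging. *Annals of Statistics* **30**, 298–323.

Tokdar, S.T. and Ghosh, J.K. (2007). Posterior consistency of logistic Gaussian process priors in density estimation. *Journal of Statistical Planning and Inference* **137**, 34–42.

van der Vaart, A.W. and van Zanten, J.H. (2008). Rates of contraction of posterior distributions based on Gaussian process priors. *Annals of Statistics* **36**, 1435–1463.

West, M. (1991). Kernel density estimation and marginalization consistency. *Biometrika* **78**, 421–425.

Widman, K.-O. (1971). Hölder continuity of solutions of elliptic systems. *Manuscripta Mathematica* **5**, 299–308.

Yang, Y., Bhattacharya, A. and Pati, D. (2017). Frequentist coverage and sup-norm convergence rate in Gaussian process regression. arXiv:1708.04753.
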